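\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\begin{document}
\title[$U$-Statistics with Vanishing Long-Run Variance]
{Laws of the Iterated Logarithm for $U$-Statistics with Vanishing Long-Run Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling and Wendler proved the law of the iterated logarithm for $U$-statistics of weakly dependent data when the long-run variance is positive. We determine what happens without this hypothesis, for H\"older kernels of any order $m$ and a class of bounded functionals of mixing processes. There are exactly $\binom{m+2}{2}$ almost sure orders of growth, against $m+1$ for independent data, and we identify the limit set for each. The limit set, and even the order, can be random. The classical law of the iterated logarithm holds if and only if the central limit theorem holds, and both can hold for a degenerate kernel. The exponent in our dependence condition is sharp for the classification.
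\end{abstract}
\maketitle

\section{Introduction}

A sequence $(T_n)_{n\geq1}$ of square integrable random variables obeys the law of the iterated logarithm (LIL) if $\Var(T_n)\to\infty$ and, almost surely (a.s.) and for both signs,
\[
\limsup_{n\to\infty}\frac{\pm T_n}{\sqrt{2\Var(T_n)\log\log\Var(T_n)}}=1 .
\]
It obeys the central limit theorem (CLT) if $T_n/\sqrt{\Var(T_n)}$ is asymptotically standard normal. For sums of centered i.i.d.\ variables with finite variance, the LIL fails only when the summands are zero (Hartman and Wintner, 1941 \cite{HW}). Dependence creates a second exception, since a sum may telescope. For partial sums little remains to be said in that case. In a $U$-statistic, however, a telescoping sum can be multiplied by a large one.

For a symmetric kernel $h$ of $m$ variables and a stationary sequence $(X_n)$ with marginal law $\mu$, consider the unnormalized $U$-statistic
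\begin{equation}\label{ustat}
T_n=\sum_{1\leq i_1<\dots<i_m\leq n}h(X_{i_1},\dots,X_{i_m}),
\end{equation}
and write $s_n=\sqrt{2n\log\log n}$. For independent observations, the growth of $T_n$ can be read off the Hoeffding decomposition (1948 \cite{Ho}). If the first nonzero projection of a square integrable kernel has $k$ variables, $0\le k\le m$, then the right norming is $n^{m-k}s_n^k$. The limit set is not random, and the LIL holds exactly when $k=1$. This follows from work of Dehling, Denker and Philipp (1986 \cite{DDP}), Dehling (1989 \cite{De}) and Arcones and Gin\'e (1995 \cite{AG}). Optimal integrability conditions were found in \cite{GKLZ} and \cite{AL}.

For dependent observations, let first $m=2$, let $h$ be centered, that is $\iint h\,d\mu\,d\mu=0$, and put $h_1(x)=\int h(x,y)\,d\mu(y)$. Dehling and Wendler (2009 \cite{DW}) treated strongly mixing sequences and functionals of absolutely regular ones. Under their best mixing rates, they showed that $T_n$ differs from $(n-1)\sum_{i\le n}h_1(X_i)$ by $o(n\log^{3/2}n\log\log n)$. They obtained the LIL under the hypothesis
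\[
\sigma_\infty^2:=\lim_{n\to\infty}\frac1n\Var\Big(\sum_{i=1}^nh_1(X_i)\Big)>0 .
\]
Giraudo (2021 \cite{Gi}) proved a bounded LIL for functionals of independent variables. For degenerate kernels, those with $h_1=0$, Kanagawa and Yoshihara (1994 \cite{KY}) reached the scale $n\log\log n$ for mixing data, under conditions on the eigenvalues of $h$.

Two papers on convergence in distribution are close to our subject. Denker and Gordin (2014 \cite{DG}) split a kernel from a projective tensor product into a martingale part and a coboundary in each variable. In their limit theorems the terms with coboundaries are negligible. Janson (2023 \cite{Ja}) characterized the vanishing of the asymptotic variance for finitely dependent data by a coboundary condition, and pointed out that non-normal limits then occur.

We ask whether the hypothesis $\sigma_\infty^2>0$ is necessary for the LIL, as it is for independent data, and which laws can take the place of the LIL when the hypothesis fails. Two examples show that the independent case is a poor guide. Both use the sequence $X_{n+1}=2X_n \bmod 1$, with $X_1$ uniform on $[0,1]$, which serves as the model functional in \cite{DW}. Both kernels are degenerate. The assertions are verified in Section~3.

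\begin{example}\label{exA}
For
\[
h(x,y)=\sin2\pi(x+y)-\sin2\pi(2x+y)-\sin2\pi(x+2y)+\sin4\pi(x+y)
\]
we have $\Var(T_n)\sim n$, and $T_n$ obeys the LIL and the CLT.
\end{example}

\begin{example}\label{exB}
For $h(x,y)=2\sin2\pi(x+y)-\sin2\pi(2x+y)-\sin2\pi(x+2y)$,
\[
\limsup_{n\to\infty}\frac{T_n}{\sqrt{n\log\log n}}=\sqrt{1+(1+2\sin\pi X_1)^2}\qquad\text{a.s.}
\]
The first observation is never forgotten. This recalls the example of Erd\H os and Fortet for the lacunary sequence $2^n-1$ (see Kac \cite{Ka}), but here the data are stationary and ergodic.
\end{example}

We give a complete answer for H\"older continuous kernels and the following processes. Let $(Z_n)_{n\in\Z}$ be a stationary sequence whose shift $\tau$ is mixing in the sense of ergodic theory; absolute regularity suffices. Let $E_n$ denote conditional expectation given $(Z_i)_{i\leq n}$, and let $X_n=f((Z_{n+i})_{i\in\Z})$ take values in $I=[0,1]^d$. We use a mixingale condition in the supremum norm.

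\begin{definition}\label{dep}
The sequence $(X_n)$ has \emph{dependence exponent} $b$ if there is a constant $C$ such that, for all $i\geq1$ and all $1$-Lipschitz functions $g$ on $I$,
\[
\|E_0g(X_i)-\mu(g)\|_\infty+\|g(X_{-i})-E_0g(X_{-i})\|_\infty\leq Ci^{-b}.
\]
\end{definition}

\begin{example}\label{exC}
Let $(Z_n)$ be uniformly mixing with $\varphi(i)=O(i^{-b})$, and let
\[
a_i:=\|X_0-E(X_0\mid Z_{-i},\dots,Z_i)\|_\infty=O(i^{-b}).
\]
The two norms in Definition \ref{dep} are at most $2a_{\lfloor i/2\rfloor}+C\varphi(\lceil i/2\rceil)$ and $2a_i$, so $(X_n)$ has dependence exponent $b$. In particular every $b$ is admissible for the map $2x\bmod1$, for the continued fraction map with Gauss measure, for bounded finitely dependent sequences, and for finite irreducible aperiodic Markov chains.
\end{example}

Unless stated otherwise, all kernels are H\"older continuous with exponent $\alpha\in(0,1]$, and
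\begin{equation}\label{standing}
(X_n)\text{ has a dependence exponent } b>m/\alpha .
\end{equation}
Gini's mean difference and the Cram\'er--von Mises kernel are covered, and so is every kernel if the data take finitely many values. In general we do not treat discontinuous kernels, which \cite{DW} allows.

Our tool is a refinement of the Hoeffding decomposition. Following Gordin (1969 \cite{Go}), we split $\sum_{i\le n}(\delta_{X_i}-\mu)$ into a martingale and two boundary terms. These pieces need not be measures, so we treat them as linear functionals on test functions.

Let $\cV_\ell$, $\ell\geq0$, be the space of continuous functions on $I$ that are affine in each coordinate on each dyadic cube of side $2^{-\ell}$. It has the basis of hat functions $\psi_{\ell,u}$, indexed by the $N_\ell=(2^\ell+1)^d$ grid points $u$. For a linear functional $\nu$ on $\cV=\bigcup_\ell\cV_\ell$ put
\begin{gather*}
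|\nu|_\ell=\sum_u|\nu(\psi_{\ell,u})|=\max\{\nu(g):g\in\cV_\ell,\ \|g\|_\infty\leq1\},\\
\cB_A=\{\nu:|\nu|_\ell\leq A2^{\ell/b}\text{ for all }\ell\}.
\end{gather*}
With pointwise convergence, $\cB_A$ is compact and metrizable. Probability measures belong to $\cB_1$. For a kernel $g$ of $q\leq m$ variables and $\nu_1,\dots,\nu_q\in\bigcup_A\cB_A$, define
\begin{equation}\label{pairing}
g[\nu_1,\dots,\nu_q]=\lim_{L\to\infty}\sum_{u_1,\dots,u_q}g(u_1,\dots,u_q)\,\nu_1(\psi_{L,u_1})\cdots\nu_q(\psi_{L,u_q}).
\end{equation}
For measures this is the integral of $g$. An argument that is repeated $k$ times is written $\nu^k$. Finally, for $g\in\cV$ let
\begin{align*}
D_n(g)&=\sum_{i\in\Z}\big(E_ng(X_i)-E_{n-1}g(X_i)\big),\\
\kappa_n(g)&=\sum_{i>n}\big(E_ng(X_i)-\mu(g)\big)-\sum_{i\leq n}\big(g(X_i)-E_ng(X_i)\big),
\end{align*}
and let $M_n=D_1+\dots+D_n$. Lemma \ref{lem1} shows that these definitions make sense, that $D_n$ and $\kappa_n$ lie in a fixed set $\cB_A$, and that
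\begin{equation}\label{gordin}
\sum_{i=1}^n\delta_{X_i}=n\mu+M_n+\kappa_0-\kappa_n .
\end{equation}
The limit sets will be expressed through two compact subsets of $\cB_A$, namely
\[
S=\text{the support of the law of }\kappa_0,\qquad K=\{E(\xi D_0):E\xi^2\leq1\}.
\]
For independent observations $X_n=Z_n$ we have $S=\{0\}$, and $K$ consists of the measures $\xi\,d\mu$ with $\int\xi\,d\mu=0$ and $\int\xi^2d\mu\leq1$.

\section{Main Results}

We consider all statistics of the form
\begin{equation}\label{poly}
T_n=\sum_{q=0}^m\ \sum_{i_1,\dots,i_q=1}^ng_q(X_{i_1},\dots,X_{i_q})
\end{equation}
with symmetric $\alpha$-H\"older kernels $g_q$, where $g_0$ is a constant. The $U$-statistic \eqref{ustat} has this form, by inclusion and exclusion over the coincidences among the indices. For $m=2$, for instance, $g_2=h/2$ and $g_1(x)=-h(x,x)/2$. Von Mises statistics and polynomials in $n$ of degree at most $m$ have this form too. Inserting \eqref{gordin} gives
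\begin{equation}\label{expansion}
T_n=\sum_{j+k\leq m}n^j\,\Phi_{jk}(\kappa_0-\kappa_n,M_n),
\end{equation}
where $j,k\geq0$ and
\[
\Phi_{jk}(z,v)=\sum_{r=0}^{m-j-k}\frac{(j+k+r)!}{j!\,k!\,r!}\,g_{j+k+r}[\mu^j,v^k,z^r].
\]
We order the $\binom{m+2}2$ pairs $(j,k)$ by the growth of $n^js_n^k$, that is, first by $2j+k$ and then by $k$. For $x\in S$ let
\[
C_{jk}(x)=\{\Phi_{jk}(x-y,v):y\in S,\ v\in K\}.
\]
The \emph{rank at $x$} is the largest pair with $C_{jk}(x)\neq\{0\}$, if there is one.

\begin{theorem}\label{theo1}
Assume \eqref{standing} and let $T_n$ be given by \eqref{poly}. With probability one, the following holds. If there is no rank at $\kappa_0$, then $T_n=0$ for all $n$. If the rank at $\kappa_0$ is $(j,k)$, then the sequence
\[
\frac{T_n}{n^j\,(2n\log\log n)^{k/2}}
\]
is bounded, and its set of limit points is $C_{jk}(\kappa_0)\neq\{0\}$.
\end{theorem}

\begin{theorem}\label{theo2}
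Under the same assumptions, suppose that there is a rank at some point of $S$, and let $(j,k)$ be the largest such rank. Then $T_n/n^{j+k/2}$ converges in distribution, with all moments, to a random variable that is not a.s.\ zero. Moreover, the following are equivalent:
\begin{enumerate}
\item $T_n$ obeys the LIL.
\item $T_n$ obeys the CLT.
\item $k=1$, and $\rho(z):=\|\Phi_{j1}(z,D_0)\|_2$ is constant on $S-S$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} At the end of the proof we show that, unless $T_n$ is a.s.\ a fixed polynomial in $n$, we have $\Var(T_n)\sim cn^\gamma$ with $c>0$ and an integer $\gamma\geq0$. We also show that the LIL and the CLT remain equivalent for $T_n-ET_n$.

\medskip
The last theorem says that no order of growth can be removed from the list and that the exponent in \eqref{standing} cannot be lowered.

\begin{theorem}\label{theo3}
Let $T_n$ denote the $U$-statistic \eqref{ustat}.
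\begin{enumerate}
\item For all $m\geq1$ and $j+k\leq m$, there are a finitely dependent sequence with finitely many values and a kernel of order $m$ such that the rank at $\kappa_0$ is a.s.\ $(j,k)$.
\item For $m=3$, there are such a sequence and a kernel for which $\limsup|T_n|/n=1/16$ with probability $1/8$, while $T_n=0$ for all $n$ with probability $7/8$.
\item For all $m\geq1$ and $\alpha\in(0,1]$, there are a one-sided functional of an i.i.d.\ sequence, with values in $[0,1]$ and dependence exponent $b=m/\alpha$, and an $\alpha$-H\"older kernel of order $m$, such that a.s.\ $T_n$ is unbounded and $T_n=O(\log n)$. Thus no norming $n^js_n^k$ gives a positive and finite upper limit for $|T_n|$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} The supremum norm in Example \ref{exC} cannot be replaced by the $L^r$-norms used in \cite{DW}. Let the $Z_n$ be independent signs with $P(Z_n=1)=1/3$, and put $Q_n=\max_{i\geq0}(Z_{n+1}+\dots+Z_{n+i})$. Then $X_n=(1+Q_{n-1}-Q_n)/2$ lies in $[0,1]$ and is approximated exponentially fast in every $L^r$, $r<\infty$. For $h(x,y)=x+y-1$ we get $T_n=(n-1)(Q_0-Q_n)/2$. We have $P(Q_0\geq t)=2^{-t}$ for integers $t\ge0$, and for small $c>0$ a run of $c\log n$ ones starts at infinitely many $n$. Hence $0<\limsup|T_n|/(n\log n)<\infty$ a.s.

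\section{An application to bivariate kernels}

We return to the question of the introduction. Let $m=2$, let $h$ be centered, and write $\Delta(x)=h(x,x)$. By \eqref{gordin} and Lemma \ref{lem1}, every H\"older function $g$ satisfies
\[
\sigma(g)^2:=\lim_{n\to\infty}\frac1n\Var\Big(\sum_{i=1}^ng(X_i)\Big)=E\,g[D_0]^2=\max_{v\in K}g[v]^2 .
\]
In particular $\sigma_\infty=\sigma(h_1)$. Also $h[\mu,\nu]=h_1[\nu]$, because the two sums in \eqref{pairing} differ by $O(2^{-\alpha L+L/b})$. For the $U$-statistic we therefore have $\Phi_{20}=0$, and the other coefficients are, in decreasing order,
\begin{gather*}
\Phi_{11}=h_1[v],\qquad\Phi_{02}=\tfrac12h[v,v],\qquad\Phi_{10}=h_1[z]-\tfrac12\mu(\Delta),\\
\Phi_{01}=h[z,v]-\tfrac12\Delta[v],\qquad\Phi_{00}=\tfrac12\big(h[z,z]-\Delta[z]\big).
\end{gather*}

\begin{corollary}\label{cor}
Let $h$ be a centered bivariate $\alpha$-H\"older kernel and let $b>2/\alpha$. Exactly one of the following statements holds with probability one, where in the first four the limit set differs from $\{0\}$:
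\begin{enumerate}
\item $T_n/(ns_n)$ has limit set $[-\sigma_\infty,\sigma_\infty]$.
\item $T_n/(n\log\log n)$ has limit set $[\min_Kh[v,v],\ \max_Kh[v,v]]$.
\item $T_n/n$ has limit set $\{h_1[\kappa_0-y]-\frac12\mu(\Delta):y\in S\}$.
\item $T_n/s_n$ has limit set $[-\rho^*,\rho^*]$, where $\rho^*=\max_{y\in S}\rho(\kappa_0-y)$ and $\rho(z)=\|h[z,D_0]-\frac12\Delta[D_0]\|_2$.
\item $T_n$ is bounded.
\end{enumerate}
The LIL holds if and only if either $\sigma_\infty>0$, or
\begin{equation}\label{second}
\sup_n\Big\|\sum_{i,i'=1}^nh(X_i,X_{i'})\Big\|_\infty<\infty,\qquad\mu(\Delta)=0,\qquad\sigma(\Delta)>0 .
\end{equation}
\end{corollary}

\begin{proof}
The functions $\Phi_{11}$ and $\Phi_{02}$ do not depend on $z$. The functions $\Phi_{10}$ and $\Phi_{01}$ are affine in $z$. If an affine function vanishes on a set $x-S$ with $x\in S$, then it vanishes at $0$, so it is linear and vanishes on $S-S$. Hence a rank above $(0,0)$ is the same at all points of $S$, and Theorem \ref{theo1} gives the list.

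If $\sigma_\infty>0$, the LIL holds by Theorem \ref{theo2}. Under \eqref{second} we have $T_n=-\frac12\Delta[M_n]+O(1)$ uniformly, and the LIL and the CLT follow from Lemma \ref{lem5}. Conversely, let the LIL hold and let $\sigma_\infty=0$. By Theorem \ref{theo2}, the rank is $(0,1)$ and $\rho$ is a positive constant on $S-S$. Since $\Phi_{10}$ vanishes, $\mu(\Delta)=0$ and $h_1[z]=0$ on $S-S$. The parallelogram law gives
\[
2\|h[z,D_0]\|_2^2=\rho(z)^2+\rho(-z)^2-2\rho(0)^2=0,\qquad z\in S-S .
\]
So $h_1[v]$, $h[v,v]$ and $h[z,v]$ vanish for $v\in K$. By Lemma \ref{lem4}, the double sum in \eqref{second} equals $h[(\kappa_0-\kappa_n)^2]$, which is bounded. Finally, $\sigma(\Delta)=2\rho(0)>0$.
\end{proof}

We now verify the two examples. Let $e(x)=e^{2\pi\mathrm ix}$ and $F(x)=e(x)-e(2x)$, so that $\sum_{i\leq n}F(X_i)=e(X_1)-e(X_{n+1})$. The kernel of Example \ref{exA} is $\operatorname{Im}(F(x)F(y))$. Its double sum is bounded, and
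\[
T_n=\sum_{i=1}^n(\sin6\pi X_i-\sin2\pi X_i)+O(1).
\]
The $2n$ sines are orthogonal. Thus $\Var(T_n)\sim n$, and \eqref{second} holds.

The kernel of Example \ref{exB} is $\operatorname{Im}(F(x)e(y)+F(y)e(x))$, which gives
\[
T_n=\operatorname{Im}\Big(\big(e(X_1)-1-e(X_{n+1})\big)\sum_{i=1}^ne(X_i)+\sum_{i=1}^ne(3X_i)\Big)+O(1).
\]
The real and imaginary parts of the two sums have covariance matrix $n/2$ times the identity, and they are martingales up to bounded terms. Divide the sums by $\sqrt{n\log\log n}$. By Lemma \ref{lem5}, their joint limit set with $X_{n+1}$ is the product of the unit ball of $\mathbb C^2$ and $[0,1]$. The upper limit in Example \ref{exB} is therefore $\max_y(1+|e(X_1)-1-e(y)|^2)^{1/2}$. This is the stated value, because $|e(X_1)-1|=2\sin\pi X_1$.

\section{Preliminary results}

Put $\eta=\alpha-m/b>0$. Constants $C$ may depend on the process and the kernels. We write $g^{(L)}[\nu_1,\dots,\nu_q]$ for the finite sum in \eqref{pairing}, with $g^{(-1)}=0$, and define $\Phi^{(L)}_{jk}$ accordingly.

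\begin{lemma}\label{lem1}
\begin{enumerate}
\item For each $A$, the limit \eqref{pairing} exists uniformly on $\cB_A^q$. It is continuous there and multilinear.
\item There is an $A\geq1$ such that $D_n,\kappa_n\in\cB_A$ a.s.\ and $K\subset\cB_A$. The set $K$ is compact, convex and symmetric, and \eqref{gordin} holds.
\item If $\lambda$ is a linear combination of maps $v\mapsto g[\nu_1,\dots,\nu_{q-1},v]$, then the $\lambda(D_n)$ are bounded stationary martingale differences, and $\max_K\lambda=\|\lambda(D_0)\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The number $g^{(\ell)}[\nu_1,\dots,\nu_q]$ is the value of $\nu_1\otimes\dots\otimes\nu_q$ at the function in $\cV_\ell^{\otimes q}$ that interpolates $g$ on the grid. This function is within $C2^{-\alpha\ell}$ of $g$. As $\cV_{\ell-1}\subset\cV_\ell$, it follows that
\begin{equation}\label{level}
(g^{(\ell)}-g^{(\ell-1)})[\nu_1,\dots,\nu_q]=\sum_{u_1,\dots,u_q}c_\ell(u_1,\dots,u_q)\prod_{i=1}^q\nu_i(\psi_{\ell,u_i})
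\end{equation}
with $|c_\ell|\leq C2^{-\alpha\ell}$. On $\cB_A^q$ this is at most $CA^q2^{-\eta\ell}$ in absolute value.

(2) The series defining $\kappa_n(g)$ and $D_n(g)$ converge in $L^\infty$, because $b>1$. Since $\cV$ has a countable basis, we may choose versions that are linear in $g$ and satisfy $\kappa_n=\kappa_0\circ\tau^n$ and $D_n=D_0\circ\tau^n$. Termwise subtraction gives
\[
\kappa_n(g)-\kappa_{n-1}(g)=D_n(g)-g(X_n)+\mu(g),
\]
and hence \eqref{gordin}. Now $|\kappa_n|_\ell$ is the maximum of $\kappa_n(g)$ over the finitely many functions $g=\sum_u\pm\psi_{\ell,u}$. They are bounded by $1$ and have Lipschitz constant at most $C2^\ell$. Therefore
\[
|\kappa_n|_\ell\leq C+C\sum_{i\geq1}\min(1,2^\ell i^{-b})\leq C2^{\ell/b}\qquad\text{a.s.}
\]
Further, $|D_n|_\ell\leq2+|\kappa_n|_\ell+|\kappa_{n-1}|_\ell$ and $|E(\xi D_0)|_\ell\leq E(|\xi|\,|D_0|_\ell)$. The set $K$ is the image of the weakly compact unit ball of $L^2$ under a continuous linear map.

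(3) If $\lambda$ is replaced by its approximation of level $L$, then the martingale property and the identity $\lambda(E(\xi D_0))=E(\xi\lambda(D_0))$ are clear. Both pass to the uniform limit. Now maximize over $\xi$.
\end{proof}

From now on $A$ is the constant of part (2). The next inequality takes the place of conditions on eigenvalues. The dimension enters only through its logarithm.

\begin{lemma}\label{lem2}
Let $Y_t=y_1+\dots+y_t$, where the $y_t$ are martingale differences in $\R^N$ whose $\ell^1$-norms are at most $1$. Let $H$ be a $k$-linear form on $\R^N$ with coefficients in $[-1,1]$. Then for $p\geq\max(2,\log N)$,
\[
\Big\|\max_{t\leq n}\big|H[Y_t^k]\big|\Big\|_p\leq C_k(np)^{k/2},
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. We may assume that $H$ is symmetric. Then
\[
H[Y_t^k]-H[Y_{t-1}^k]=\sum_{r=1}^k\binom krH[y_t^r,Y_{t-1}^{k-r}].
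\]
By the bound on $y_t$, the quantity $|H[y_t^r,Y_{t-1}^{k-r}]|$ is at most the largest of the $N^r$ numbers $|H[e_{u_1},\dots,e_{u_r},Y_{t-1}^{k-r}]|$, where the $e_u$ are the unit vectors. Since $N^{r/p}\leq e^r$, the induction hypothesis yields
\[
\big\|H[y_t^r,Y_{t-1}^{k-r}]\big\|_p\leq e^rC_{k-r}(np)^{(k-r)/2}.
\]
For $r\geq2$ we add these bounds over $t\le n$ and use $n\leq(np)^{r/2}$. For $r=1$ the terms are martingale differences $d_t$. To them we apply Doob's inequality and the inequality $\|\sum_td_t\|_p^2\leq(p-1)\sum_t\|d_t\|_p^2$ of Rio \cite{Ri}.
\end{proof}

\begin{lemma}\label{lem3}
For a pair $(j,k)$ and $L\geq-1$ let
\[
\mathcal R_{L,n}=\sup_{z\in\cB_{2A}}\big|(\Phi_{jk}-\Phi_{jk}^{(L)})(z,M_n)\big|.
\]
There are positive numbers $\epsilon_L\to0$ such that for all $n\geq1$ and $p\geq2$
\[
\Big\|\max_{t\leq n}\mathcal R_{L,t}\Big\|_p\leq\epsilon_L(np)^{k/2},
\qquad\text{and}\qquad
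\limsup_{n\to\infty}\frac{\mathcal R_{L,n}}{s_n^k}\leq C\epsilon_L\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
It suffices to treat one term $g[\mu^j,M_t^k,z^r]$. Fix $\ell$, let $w=2A2^{\ell/b}$, and let $Y_t$ be the vector with coordinates $M_t(\psi_{\ell,u})/w$. We have $|\mu|_\ell\le w$ and $|z|_\ell\leq w$. So by \eqref{level}, the contribution of level $\ell$ is, uniformly in $z$, at most
\[
C2^{-\alpha\ell}w^m\max_H\big|H[Y_t^k]\big|.
\]
Here $H$ runs through at most $N_\ell^m$ nonrandom forms with coefficients in $[-1,1]$, obtained by fixing the $j+r$ grid points that belong to $\mu$ and $z$. Apply Lemma \ref{lem2} with the exponent $p'=p+\log N_\ell\leq Cp(1+\ell)$, and note that $N_\ell^{m/p'}\leq e^m$. The maximum over $t\le n$ of the contribution then has $L^p$-norm at most $C2^{-\eta\ell}(1+\ell)^{k/2}(np)^{k/2}$. Summation over $\ell>L$ proves the first assertion.

With $n=2^i$ and $p=2\log i$, $i\geq 3$, Markov's inequality gives
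\[
P\Big(\max_{t\leq2^i}\mathcal R_{L,t}>e\,\epsilon_L(2^{i+1}\log i)^{k/2}\Big)\leq e^{-p}=i^{-2}.
\]
The second assertion follows by the Borel--Cantelli lemma.
\end{proof}

A term of \eqref{expansion} that is small on its own scale might still dominate the terms below it. The following lemma excludes this, and it is the reason why the list of orders is finite.

\begin{lemma}\label{lem4}
Almost surely, for all pairs $(j,k)$ and all $z\in\cB_{2A}$: if $\Phi_{jk}(z,\cdot)$ vanishes on $K$, then $\Phi_{jk}(z,M_n)=0$ for all $n$.
\end{lemma}

\begin{proof}
By homogeneity, $\Phi_{jk}(z,\cdot)$ vanishes on the vector space $\mathcal H=\{E(\xi D_0):\xi\in L^2\}$. Let $\nu$ lie in the support of the law of $D_0$. The event $\{|D_0-\nu|_L<1/L\}$ has positive probability. The conditional mean $v_L$ of $D_0$ given this event lies in $\mathcal H\cap\cB_A$ and satisfies $|v_L-\nu|_L\leq1/L$. Hence $v_L\to\nu$.

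Almost surely all $D_i$ lie in that support. Then $M_n$ is a limit of elements of $\mathcal H\cap\cB_{nA}$, and $\Phi_{jk}(z,\cdot)$ is continuous on $\cB_{nA}$.
\end{proof}

The last lemma separates the martingale from the boundary terms. Its second part is a form of Eagleson's theorem with conditioning at both ends; see Gou\"ezel \cite{Gou}. We include a proof.

\begin{lemma}\label{lem5}
Let $y_n=y_0\circ\tau^n$ be bounded martingale differences in $\R^N$, and let $Y_n=y_1+\dots+y_n$. Let $W_n=W_0\circ\tau^n$ take values in a compact metric space, and let $S_W$ be the support of their law.
\begin{enumerate}
\item Almost surely $Y_n/s_n$ is bounded, and $(W_n,Y_n/s_n)$ has limit set $S_W\times\{E(\xi y_0):E\xi^2\leq1\}$.
\item $(W_0,W_n,Y_n/\sqrt n)$ converges in distribution to a triple of independent variables. The first two have the law of $W_0$, and the third is centered normal with the covariance matrix of $y_0$.
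\end{enumerate}
\end{lemma}

\begin{proof}
(1) Sums of stationary ergodic square integrable martingale differences in $\R^N$ can be approximated a.s., with error $o(s_n)$, by sums of i.i.d.\ normal vectors with the same covariance (Cuny \cite[Corollary 2.6]{Cu}). Strassen's functional LIL \cite{St} therefore shows two things a.s. The sequence $Y_n/s_n$ is bounded and has the stated ellipsoid as its limit set. Also $Y_{n'}/s_{n'}-Y_n/s_n\to0$ whenever $n\to\infty$ and $n'/n\to1$.

Let $U$ be a nonempty member of a countable base of $S_W$. By the ergodic theorem, the successive times $t_i$ at which $W_n$ visits $U$ satisfy $t_i/i\to1/P(W_0\in U)$, so $t_{i+1}/t_i\to1$ a.s. Hence the subsequence $Y_{t_i}/s_{t_i}$ has the same limit set as the full sequence. This holds a.s.\ for all $U$ at once, which proves (1).

(2) Let $F,F'$ be continuous real functions, and let $\chi_n=\exp(\mathrm i\langle t,Y_n\rangle/\sqrt n)$ for a fixed $t\in\R^N$. For each $i$ we have $\|\chi_n\circ\tau^i-\chi_n\|_\infty\to0$. So for fixed $R$, stationarity gives
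\[
E\big(F(W_0)F'(W_n)\chi_n\big)=E(J_{R,n}\chi_n)+o(1),\quad J_{R,n}=\frac1R\sum_{i=1}^RF(W_i)F'(W_{n+i}).
\]
Put $c=EF(W_0)\,EF'(W_0)$. Since $\tau$ is mixing, $EJ_{R,n}\to c$ and
\[
EJ_{R,n}^2\longrightarrow\frac1{R^2}\sum_{i,i'=1}^RE\big(F(W_i)F(W_{i'})\big)\,E\big(F'(W_i)F'(W_{i'})\big)
\]
as $n\to\infty$. By mixing again, the right side tends to $c^2$ as $R\to\infty$. Thus $\lim_R\lim_n\|J_{R,n}-c\|_2=0$, and $E(F(W_0)F'(W_n)\chi_n)-cE\chi_n\to0$. The CLT for stationary ergodic martingale differences (Billingsley \cite{Bi}) identifies the limit of $E\chi_n$.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{theo1}]
Consider any pair $(j,k)$. The function $\Phi_{jk}^{(L)}(z,v)$ is continuous and homogeneous of degree $k$ in $v$, and it depends only on the restriction of $v$ to $\cV_L$. Apply Lemma \ref{lem5}(1) to $W_n=\kappa_n$ and to the restrictions of the $D_n$ to $\cV_L$. It shows that a.s.\ the sequence $\Phi^{(L)}_{jk}(\kappa_0-\kappa_n,M_n)/s_n^k$ is bounded with limit set
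\[
\{\Phi^{(L)}_{jk}(\kappa_0-y,v):y\in S,\ v\in K\}.
\]
By Lemma \ref{lem1}(1), these sets converge in the Hausdorff distance to the compact set $C_{jk}(\kappa_0)$ as $L\to\infty$. By Lemma \ref{lem3}, replacing $\Phi_{jk}^{(L)}$ by $\Phi_{jk}$ keeps the sequence bounded and moves its limit set by at most $C\epsilon_L$. Hence a.s., for all pairs,
\begin{equation}\label{each}
s_n^{-k}\,\Phi_{jk}(\kappa_0-\kappa_n,M_n)\ \text{ is bounded and has limit set }C_{jk}(\kappa_0).
\end{equation}

Almost surely all $\kappa_n$ lie in $S$. By Lemma \ref{lem4}, each term of \eqref{expansion} with $C_{jk}(\kappa_0)=\{0\}$ is then zero for all $n$. This settles the case in which there is no rank. If the rank is $(j,k)$, the terms of all larger pairs are zero, and by \eqref{each} the terms of all smaller pairs are $o(n^js_n^k)$. The assertion is now \eqref{each}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
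Put $\gamma=2j+k$. Let $\kappa,\kappa'$ be independent copies of $\kappa_0$. Independently of them, let $\mathcal I$ be an isonormal Gaussian process on $L^2(P)$, and define a random functional on $\cV$ by $G(g)=\mathcal I(D_0(g))$. Let $\sum'$ denote the sum over the pairs $(j',k')$ with $2j'+k'=\gamma$ and $k'\leq k$, and set
\[
Y^{(L)}=\sum\nolimits'\Phi^{(L)}_{j'k'}(\kappa-\kappa',G).
\]
In \eqref{expansion}, the terms of the pairs larger than $(j,k)$ vanish by Lemma \ref{lem4}. By Lemma \ref{lem3} with $L=-1$, the terms with $2j'+k'<\gamma$ are $o(n^{\gamma/2})$ in every $L^p$, and $T_n/n^{\gamma/2}$ is bounded in every $L^p$. The same lemma gives
\[
\limsup_{n\to\infty}\Big\|\frac{T_n}{n^{\gamma/2}}-\sum\nolimits'\Phi^{(L)}_{j'k'}\Big(\kappa_0-\kappa_n,\frac{M_n}{\sqrt n}\Big)\Big\|_p\leq C_p\,\epsilon_L ,
\]
where $\epsilon_L$ is now the maximum over all pairs. By Lemma \ref{lem5}(2), the sum inside the norm converges in distribution to $Y^{(L)}$, jointly for finitely many $L$. Fatou's lemma then shows that $(Y^{(L)})$ is a Cauchy sequence in every $L^p$. If $Y$ is its limit, $T_n/n^{\gamma/2}$ converges to $Y$ in distribution with all moments. In particular,
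\begin{equation}\label{var}
\Var(T_n)/n^\gamma\to\Var(Y).
\end{equation}
Note that the law of $(\kappa,\kappa')$ has support $S\times S$. The set of points with rank $(j,k)$ is open in $S$ and not empty, so it contains $\kappa_0$ with positive probability. We distinguish three cases.

\emph{Case $k\geq2$.} By \eqref{var}, the LIL would imply $T_n=O(n^{\gamma/2}\sqrt{\log\log n})$ a.s. This contradicts Theorem \ref{theo1}.

To exclude the CLT, choose $v=E(\xi D_0)$ with $E\xi^2=1$ such that $\Phi_{jk}(\cdot,v)$ is not identically zero on $S-S$. Let $\chi$ be the sign of $\Phi_{jk}(\kappa-\kappa',v)$, and let $\Lambda_t=\exp(t\,\mathcal I(\xi)-t^2/2)$. Since $E(\mathcal I(\xi)G(g))=v(g)$, the Cameron--Martin formula gives
\[
E(\chi Y^{(L)}\Lambda_t)=E\Big(\chi\sum\nolimits'\Phi^{(L)}_{j'k'}(\kappa-\kappa',G+tv)\Big).
\]
This is a polynomial in $t$ of degree at most $k$, in which $t^k$ has the coefficient $E(\chi\,\Phi^{(L)}_{jk}(\kappa-\kappa',v))$. Let $L\to\infty$. Then $E(\chi Y\Lambda_t)$ is a polynomial of degree exactly $k$, with leading coefficient $E|\Phi_{jk}(\kappa-\kappa',v)|>0$. On the other hand, H\"older's inequality with $p=1+t^2$, $t\geq1$, gives
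\[
|E(\chi Y\Lambda_t)|\leq\|Y\|_p\,\|\Lambda_t\|_{p/(p-1)}=\sqrt e\,\|Y\|_p .
\]
If $Y$ were normal or constant, the right side would be $O(t)$. So $Y$ is neither, and by \eqref{var} the CLT fails.

\emph{Case $k=0$.} Here $Y=\Phi_{j0}(\kappa-\kappa',0)$ is bounded and not a.s.\ zero. Suppose that $Y$ is not constant. Then $\Var(T_n)\sim n^{2j}\Var(Y)$, and the CLT fails. The LIL fails as well: if $j=0$ the variance is bounded, and if $j>0$ we use $T_n=O(n^j)$ a.s. Suppose next that $Y$ is a constant $c\neq0$. Then $\Phi_{j0}=c$ on $S-S$, and $T_n/n^j\to c$ a.s.\ by Theorem \ref{theo1}. So $T_n$ eventually has the sign of $c$, and again both laws fail.

\emph{Case $k=1$.} Given $\kappa-\kappa'=z$, the variable $Y^{(L)}$ is centered normal, and its variance tends to $\rho(z)^2$. Thus $Y$ is distributed as the product of $\rho(\kappa-\kappa')$ and an independent standard normal variable. The function $\rho$ is continuous, and by Lemma \ref{lem1}(3) it is not identically zero on $S-S$. Hence $\Var(Y)=E\rho(\kappa-\kappa')^2>0$.

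If $\rho$ is constant on $S-S$, the CLT holds. If the CLT holds, then $EY^4=3(EY^2)^2$. This says that $\rho(\kappa-\kappa')^2$ has variance zero, so $\rho$ is constant on $S-S$.

By Theorem \ref{theo1} and Lemma \ref{lem1}(3), for both signs,
\[
\limsup_{n\to\infty}\frac{\pm T_n}{n^js_n}=\max_{y\in S}\rho(\kappa_0-y)\qquad\text{a.s.}
\]
Both sides are zero where the rank at $\kappa_0$ is smaller or does not exist. As $\log\log\Var(T_n)\sim\log\log n$, the LIL is equivalent to
\[
\max_{y\in S}\rho(\kappa-y)^2=E\rho(\kappa-\kappa')^2\qquad\text{a.s.}
\]
This holds if $\rho$ is constant. Conversely, it implies that $\rho(\kappa-\kappa')^2$ a.s.\ does not exceed its mean, so $\rho$ is constant on $S-S$. The theorem is proved.

It remains to justify the remark after it. We have seen that $Y$ is constant only if $k=0$ and $\Phi_{j0}$ equals a constant $c$ on $S-S$. The elements of $S$ and $K$ annihilate constant functions. So on $(S-S)\times K$, subtracting $cn^j$ from $T_n$ removes $\Phi_{j0}$ and leaves the other coefficients unchanged. After finitely many such steps we reach a statistic $T_n'$ that is either a.s.\ zero for all $n$ or has a nonconstant limit $Y$.

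In the second case, \eqref{var} for $T_n'$ gives the asymptotics of the variance. Moreover $ET_n'=O(\sqrt{\Var T_n'})$, so the LIL holds for $T_n'$ if and only if it holds for $T_n'-ET_n'=T_n-ET_n$. The same is true of the CLT, because $Y$ can be normal only in the case $k=1$, where $EY=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
All three parts use the same construction. Let the $Z_n$ be independent and uniform on $\{0,1,\dots,m\}$, let $R\geq1$, and let $X_n\in[0,1]$ be a one-to-one coding of $(Z_n,Z_{n+R},Z_{n+2R})$. For $1\leq r\leq m$ put
\[
w_r(n)=\mathbf 1_{\{Z_n=r,\ Z_{n+R}=0\}},\qquad W_r(n)=\sum_{i=1}^Rw_r(n+i).
\]
For each $r$ we choose a function $f_r$ of one of three types:
\begin{align*}
\text{(I)}\quad&f_r(X_n)=w_r(n),\\
\text{(II)}\quad&f_r(X_n)=w_r(n)\big(\mathbf 1_{\{Z_{n+2R}=0\}}-\mathbf 1_{\{Z_{n+2R}=1\}}\big),\\
\text{(III)}\quad&f_r(X_n)=w_r(n)-w_r(n+R).
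\end{align*}
In each case $f_r$ is supported on the triples $(r,0,*)$ and $(*,r,0)$, so $f_1,\dots,f_m$ have disjoint supports. Let $h(x_1,\dots,x_m)$ be the sum of $f_1(x_{\pi(1)})\cdots f_m(x_{\pi(m)})$ over all permutations $\pi$. Then $|h|\leq1$. Products with a repeated index vanish, and so
\begin{equation}\label{product}
T_n=\prod_{r=1}^m\ \sum_{i=1}^nf_r(X_i).
\end{equation}
A factor of type I is a.s.\ asymptotic to $n/(m+1)^2$. The factors of type II form a martingale whose increments have a nonsingular diagonal covariance matrix. A factor of type III equals $W_r(0)-W_r(n)$.

(1) Take $R=m$, with $j$ functions of type I, $k$ of type II and the rest of type III. The vector $(W_r(n))_{r\le m}$ takes each value in $\{0,1\}^m$ with positive probability. One of these values differs from $(W_r(0))_{r\le m}$ in every coordinate. By \eqref{product} and Lemma \ref{lem5}(1), the sequence $T_n/(n^js_n^k)$ is therefore a.s.\ bounded and has a nonzero limit point. By Theorem \ref{theo1}, the rank is $(j,k)$.

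(2) Take $m=3$ and $R=1$, with $f_1,f_2$ of type III and $f_3$ of type I. Now $W_1(n)W_2(n)=0$ for all $n$, so
\[
T_n=-\big(W_1(0)W_2(n)+W_2(0)W_1(n)\big)\sum_{i=1}^nw_3(i).
\]
This is identically zero on the event $\{W_1(0)=W_2(0)=0\}$, which has probability $7/8$. On its complement, $T_n/n$ has a.s.\ the limit set $\{0,-1/16\}$.

(3) We combine independent copies of the construction, one for each level $\ell\geq1$, with all functions of type III. Let $b=m/\alpha$ and $B=2(m+1)^3$. At level $\ell$ we use variables $Z_n^\ell$ and the lag $R_\ell=m\lceil B^{\ell/b}\rceil$. We code the triple $(Z^\ell_n,Z^\ell_{n+R_\ell},Z^\ell_{n+2R_\ell})$ by a digit $d_{n,\ell}\in\{0,2,\dots,B-2\}$ and put
\[
X_n=\sum_{\ell\geq1}d_{n,\ell}B^{-\ell}.
\]
This is a one-sided functional of the i.i.d.\ sequence $Z_n=(Z_n^\ell)_{\ell\geq1}$. The variables $Z_0,\dots,Z_i$ determine the digits of $X_0$ with $2R_\ell\leq i$, and every other level has $B^{-\ell}\leq(4m/i)^b$. By Example \ref{exC}, the sequence $(X_n)$ has dependence exponent $b$.

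Let $h^\ell$ be the kernel of level $\ell$, applied to the $\ell$-th digits of its arguments, and let $h=\sum_\ell R_\ell^{-m}h^\ell$. Two numbers with even digits at distance less than $B^{-\ell}$ share their first $\ell$ digits, and $R_\ell^{-m}\leq B^{-\alpha\ell}$. Hence $h$ is $\alpha$-H\"older on its domain. We extend it to an $\alpha$-H\"older function on $[0,1]^m$ and symmetrize. By \eqref{product},
\[
T_n=\sum_{\ell\geq1}\Pi_\ell(n),\qquad\Pi_\ell(n)=\prod_{r=1}^m\frac{W^\ell_r(0)-W^\ell_r(n)}{R_\ell}.
\]
Each factor is at most $\min(1,n/R_\ell)$ in absolute value, so $T_n=O(\log n)$.

To see that $T_n$ is unbounded, put
\[
\zeta_\ell(n)=\max_r\big|W_r^\ell(n)/R_\ell-(m+1)^{-2}\big|.
\]
Then $|\Pi_\ell(n)|\leq\zeta_\ell(0)+\zeta_\ell(n)$. Each $W^\ell_r(n)$ is binomial with parameters $R_\ell$ and $(m+1)^{-2}$. Therefore $E\zeta_\ell(n)\leq mR_\ell^{-1/2}$, and $\sum_\ell\zeta_\ell(0)<\infty$ a.s.

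Let $\Omega_L(n)$ be the event on which $\sum_{\ell>L}\zeta_\ell(n)\leq1$ and $W_r^\ell(n)=R_\ell/m$ for all $r$ and all $\ell\leq L$. The first requirement has positive probability for large $L$, by Markov's inequality. The second is independent of the first and has positive probability: it is met if $Z^\ell_{n+1},\dots,Z^\ell_{n+R_\ell}$ run cyclically through $1,\dots,m$ and are followed by $R_\ell$ zeros. By the ergodic theorem, a.s.\ for every large $L$ the event $\Omega_L(n)$ occurs for infinitely many $n$.

Let $c=1/m-(m+1)^{-2}>0$. On $\Omega_L(n)$ we have $(-1)^m\Pi_\ell(n)\geq c^m-m\zeta_\ell(0)$ for $\ell\leq L$, and hence
\[
(-1)^mT_n\geq Lc^m-m\sum_{\ell\geq1}\zeta_\ell(0)-1 .
\]
Since $L$ can be taken arbitrarily large, $T_n$ is a.s.\ unbounded.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AL} R. Adamczak, R. Lata{\l}a, The LIL for canonical $U$-statistics, \emph{Ann. Probab.} 36 (2008), 1023--1058.
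\bibitem{AG} M. A. Arcones, E. Gin\'e, On the law of the iterated logarithm for canonical $U$-statistics and processes, \emph{Stochastic Process. Appl.} 58 (1995), 217--245.
\bibitem{Bi} P. Billingsley, The Lindeberg--L\'evy theorem for martingales, \emph{Proc. Amer. Math. Soc.} 12 (1961), 788--792.
\bibitem{Cu} C. Cuny, A compact LIL for martingales in 2-smooth Banach spaces with applications, \emph{Bernoulli} 21 (2015), 374--400.
\bibitem{De} H. Dehling, The functional law of the iterated logarithm for von Mises functionals and multiple Wiener integrals, \emph{J. Multivariate Anal.} 28 (1989), 177--189.
\bibitem{DDP} H. Dehling, M. Denker, W. Philipp, A bounded law of the iterated logarithm for Hilbert space valued martingales and its application to $U$-statistics, \emph{Probab. Theory Related Fields} 72 (1986), 111--131.
\bibitem{DW} H. Dehling, M. Wendler, Law of the iterated logarithm for $U$-statistics of weakly dependent observations, arXiv:0911.1200 (2009).
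\bibitem{DG} M. Denker, M. Gordin, Limit theorems for von Mises statistics of a measure preserving transformation, \emph{Probab. Theory Related Fields} 160 (2014), 1--45.
\bibitem{GKLZ} E. Gin\'e, S. Kwapie\'n, R. Lata{\l}a, J. Zinn, The LIL for canonical $U$-statistics of order 2, \emph{Ann. Probab.} 29 (2001), 520--557.
\bibitem{Gi} D. Giraudo, Limit theorems for $U$-statistics of Bernoulli data, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 18 (2021), 793--828.
\bibitem{Go} M. I. Gordin, The central limit theorem for stationary processes, \emph{Dokl. Akad. Nauk SSSR} 188 (1969), 739--741.
\bibitem{Gou} S. Gou\"ezel, Variations around Eagleson's theorem on mixing limit theorems for dynamical systems, \emph{Ergodic Theory Dynam. Systems} 40 (2020), 3368--3374.
\bibitem{HW} P. Hartman, A. Wintner, On the law of the iterated logarithm, \emph{Amer. J. Math.} 63 (1941), 169--176.
\bibitem{Ho} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948), 293--325.
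\bibitem{Ja} S. Janson, Asymptotic normality for $m$-dependent and constrained $U$-statistics, with applications to pattern matching in random strings and permutations, \emph{Adv. in Appl. Probab.} 55 (2023), 841--894.
\bibitem{Ka} M. Kac, Probability methods in some problems of analysis and number theory, \emph{Bull. Amer. Math. Soc.} 55 (1949), 641--665.
\bibitem{KY} S. Kanagawa, K. Yoshihara, The almost sure invariance principles of degenerate $U$-statistics of degree two for stationary random variables, \emph{Stochastic Process. Appl.} 49 (1994), 347--356.
\bibitem{Ri} E. Rio, Moment inequalities for sums of dependent random variables under projective conditions, \emph{J. Theoret. Probab.} 22 (2009), 146--163.
\bibitem{St} V. Strassen, An invariance principle for the law of the iterated logarithm, \emph{Z. Wahrsch. Verw. Gebiete} 3 (1964), 211--226.
\end{thebibliography}
}
\end{document}
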